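# The Limits of Higher-order Measurements for Optimal Prediction of the Voter Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lamarche-Perrin, Banisch and Olbrich predict the Voter Model from counts of agents, and suggest measurements built on $k$-tuples of agents as an extension. This paper determines how much that extension can gain. We consider $N$ agents in a uniformly random initial state, and we allow any list of polynomials of degree $k$ over a single field as a measurement. On the complete graph, a measurement of the initial state that keeps a fraction $\rho$ of the information about the final consensus has complexity at least $\rho(\log_2(\sqrt N/k)-7)$ bits. For $k\le\sqrt N$, a real polynomial with $\rho\to1$ attains this bound within $O(\log\log N)$ bits. Order $k$ therefore saves about $\log_2k$ bits over the plain count. At time $t$ the same law holds, up to a doubly logarithmic error, with $N$ replaced by $N^2/(N+2t)$. For the prediction of one agent from the initial state, we obtain the optimal Information Bottleneck value on every graph and at every horizon, up to an explicit error. An example shows that the lower bound fails when different prime fields are combined.

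**Keywords:** Information Bottleneck, Voter Model, Higher-order Measurements, Lower Bounds, Polynomial Method.

## Table of Notations

| Symbol | Meaning |
|---|---|
| $X\in\{0,1\}^N$, $\sigma_i=2X_i-1$ | measured state, spin of agent $i$ |
| $t$, $\tau$, $\beta$ | current time, horizon, trade-off parameter |
| $\phi$, $k$, $\psi$ | pre-measurement, its order, bit to be predicted |
| $H(\phi)$, $I(\phi)$ | complexity, predictive capacity |
| $I^*=I(X;\psi)$, $\rho(\phi)=I(\phi)/I^*$ | available information, fraction kept |
| $p_i$, $M=\sum_ip_i\sigma_i$, $v=\mathbb EM^2$ | influence, weighted magnetisation, its variance |
| $\hat M_\phi$, $V(\phi)=\mathbb E\hat M_\phi^2$ | mean of $M$ given $\phi$, explained variance |

Logarithms are binary, $\log^+=\max(\log,0)$, and $\kappa=1/(2\ln2)$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

## 1 Introduction

An observer of a large population often records far more than a forecast requires. Suppose that $N$ voters on a complete graph start from random opinions, and that we want to predict their final consensus. Counting the supporters of one opinion costs about $\frac12\log N$ bits. Recording only the majority costs one bit and keeps asymptotically a fraction $2/\pi$ of the information. However, the majority is not a sum of local contributions. How close to it can a device that adds up local contributions come?

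The question arises from the Optimal Prediction Problem (OPP) of Lamarche-Perrin, Banisch and Olbrich [6]. They minimise the Information Bottleneck (IB) objective [13] over feasible measurements, which for the Voter Model (VM) are counts on subsets of agents. In their Subsection 2.3 they also propose measurements of order $k$, defined on $k$-tuples of agents, such as the Ising energy or the number of active links. All their results concern the first order. Order $N$ contains every deterministic measurement, so the order interpolates between their problem and the deterministic IB [12].

Recent work addresses other costs: the computational hardness of the unconstrained IB [3], and the description length of higher-order models [9]. The closest mathematical work comes from circuit complexity. Smolensky's dimension argument [10] shows that approximating the majority requires degree $\Omega(\sqrt N)$. Later versions bound the first Fourier level of polynomials [4] and their ability to distinguish biased coins [8] or Hamming layers [11]. Such results limit measurements with few outcomes, because a Boolean function of an order-$k$ measurement with $J$ outcomes has degree at most $kJ$. The OPP charges Shannon entropy, which permits exponentially many rare outcomes. Its solution also depends on the leading constant, on arbitrarily small values of $\rho$, and on unequal influences. We use Smolensky's argument as a starting point and deal with these issues.

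The main result is that the cost of aggregating $m$ comparable agents at order $k$ is essentially $\log^+(\sqrt m/k)$ bits. On the complete graph at $t=0$, no measurement of order $k$ over one field improves the ratio $H/\rho$ of the macroscopic count by more than $\log k+9$ bits. Keeping a fixed fraction of the information at bounded complexity requires $k=\Omega(\sqrt N)$.

Section 2 sets up the problem. Section 3 proves two general inequalities and a matching construction. Section 4 applies them to the VM, and Section 5 treats graphs with several levels of influence. Section 6 lists what remains open.

## 2 Extending the Optimal Prediction Problem to Higher-order Measurements

This section defines the enlarged solution space (Subsection 2.1) and relates predictive capacity to explained variance (Subsection 2.2).

### 2.1 Measurements of Order $k$

**Definition 1 (Order).** *A measurement has* order $k\ge1$ *if it is a finite list $\phi=(f_1,\dots,f_l)$ of functions from $\{0,1\}^N$ to one common field, each a polynomial of degree at most $k$. It is* real *if the field is $\mathbb R$.*

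Equivalently, each $f_j$ is a sum of terms that depend on at most $k$ agents. The class contains all combinations of counts and energies of order at most $k$, with arbitrary weights and overlaps. It also contains all lists of parities.

These measurements are deterministic. The complexity $I(X;\phi(X))$ is therefore the entropy $H(\phi)$, and the OPP minimises
$$IB_\beta(\phi)=H(\phi)-\beta I(\phi),\qquad I(\phi)=I(\phi(X);\psi).$$

### 2.2 Predictive Capacity in the Voter Model

As in [6], $X^0$ is uniform. At each step a directed edge $(i,j)$ is drawn independently from a fixed distribution, and agent $j$ copies agent $i$. We measure $X=X^t$ and predict the state $\psi$ of a fixed agent at time $t+\tau$. On a strongly connected graph we allow $\tau=\infty$, in which case $\psi$ is the final consensus.

Following the copies backwards [7] identifies $\psi$ with the state at time $t$ of a random agent, chosen independently of $X$. We call the probability $p_i$ that this agent is $i$ its *influence*. Thus $\sum_ip_i=1$ and $\mathbb E[2\psi-1\mid X]=M$.

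**Observation 1.** *For deterministic measurements $\phi$ and $\phi'$:*

*(1) $\kappa V(\phi)\le I(\phi)\le\kappa\big(V(\phi)+\frac12\mathbb E\hat M_\phi^4\big)$. In particular $I^*\ge\kappa v$.*

*(2) If $\|\hat M_\phi-\hat M_{\phi'}\|_2\le\gamma\sqrt v$, then $|I(\phi)-I(\phi')|\le C\sqrt\gamma\,I^*$.*

*Proof.* Since $\psi$ is a fair bit, $I(\phi)=\mathbb E\,G(\hat M_\phi)$, where
$$G(u)=\frac1{\ln2}\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$
Part (1) follows from $G(1)=1$ and $1-\kappa\le\kappa/2$.

We have $G'=\operatorname{artanh}/\ln2$, so $\int_{-a}^aG'^2\le Ca^3$ for $0\le a\le1$. By Cauchy–Schwarz,
$$|G(u)-G(u')|\le C\max(|u|,|u'|)^{3/2}|u-u'|^{1/2}.$$
Hölder's inequality then bounds the difference in (2) by $C(2v)^{3/4}(\gamma^2v)^{1/4}$. □

We also use two standard facts. A sum $\sum_ip_i\sigma_i$ of independent fair spins has fourth moment at most $3\|p\|_2^4$. An integer random variable $Y$ satisfies [5]
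$$H(Y)\le\tfrac12\log\big(2\pi e(\operatorname{Var}Y+1/12)\big).\tag{1}$$

## 3 Theoretical Results regarding Polynomial Measurements

This section does not involve any dynamics. It studies how well a measurement of order $k$ can estimate a weighted sum of spins.

### 3.1 Definitions and Notations

- A *support of degree $d$* is a set $\{x\in\{0,1\}^N:f(x)\ne0\}$, where $f$ is a polynomial of degree at most $d$ over some field.
- For a set $B$ of agents, $M_B=\sum_{i\in B}p_i\sigma_i$, and $p_B$ is the restriction of $p$ to $B$.
- $M_m=\sum_{i\le m}p_i\sigma_i$ and $v_m=\sum_{i\le m}p_i^2$, with $p_i=0$ for $i>N$.
- $q(y)=\Pr(\phi(X)=y)$. The *level* of the observed outcome is $R=\lfloor-\log q(\phi(X))\rfloor$, so $\mathbb ER\le H(\phi)$.

### 3.2 Assumptions and General Reasoning

The lower bounds use two assumptions.

**(A1)** $X$ is uniform on $\{0,1\}^N$.

**(A2)** $\phi$ has order $k$.

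Removing the $j$ likeliest outcomes of $\phi$ leaves a support of degree $jk$. We show that a sum of many small terms has nearly its usual second moment on such a set, however small the set is. The likely outcomes then explain almost nothing. The others explain at most a share of the variance roughly equal to their total probability, and each of them is expensive to record.

### 3.3 Theorems

**Theorem 1.** *Assume (A1) and (A2). If $s,b>0$, $\|p\|_2\le s$ and $\|p\|_\infty\le b$, then*
$$H(\phi)\ \ge\ \frac{V(\phi)}{s^2}\Big(\log\frac{s}{kb}-6\Big).$$

The second theorem handles weights of many different sizes. Roughly, and on average over outcomes, an outcome of probability $q$ explains only the variance of the $(k/q)^2$ most influential agents.

**Theorem 2.** *Assume (A1), (A2) and $p_1\ge p_2\ge\dots\ge0$. For an integer $\lambda\ge1$, let $m_r=(\lambda k(r+1)^22^r)^2$. Then*
$$V(\phi)\le(1+12/\lambda)^2\ \mathbb E\,v_{m_R}.$$

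The third theorem is the construction. It does not need (A1).

**Theorem 3.** *Let $X$ have any distribution, let $\pi$ be a probability vector, and let $U=\sum_i\pi_i\sigma_i$. Suppose that $\mathbb EU^2\le1/n$ and $\mathbb EU^4\le15/n^2$ for some $n\ge1$. For every $k\ge1$ and $0<\gamma\le1/2$, there is a real measurement $\phi$ of order $k$, involving only agents with $\pi_i>0$, such that*
$$\|U-\mathbb E[U\mid\phi]\|_2\le\frac{8\gamma}{\sqrt n},\qquad H(\phi)\le\log^+\frac{\sqrt n}{k}+C\log\frac{\log2n}{\gamma}.$$

Theorems 1 and 2 rest on three lemmas, all under (A1). The first is a form of the first-level bound of [4], valid over every field and conditional on the support. Its proof follows the method of [10].

**Lemma 1.** *A non-empty support $W$ of degree $d$ satisfies $\sum_i|\mathbb E[\sigma_i\mid W]|\le d$.*

**Lemma 2.** *Under (A2), the complement of any $j$ outcomes of $\phi$ is a support of degree $jk$.*

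**Lemma 3.** *Let $W$ be a non-empty support of degree $d$, let $B$ be a set of agents, and let $\delta=d\|p_B\|_\infty$. Then:*

*(1) $|\mathbb E[M_B\mid W,(X_i)_{i\notin B}]|\le\delta$;*

*(2) $\mathbb E[M_B^2\mid W]^{1/2}\le\|p_B\|_2+2\delta$;*

*(3) $\mathbb E[M_B^4\mid W]^{1/4}\le3^{1/4}\|p_B\|_2+4\delta$.*

### 3.4 Proofs

*Proof of Lemma 1.* Let $f$ define $W$, and write $|x|=\sum_ix_i$. Replacing some $x_i$ by $1-x_i$, we may assume that all the conditional means are non-negative.

Restriction to a Hamming ball of radius $r$ is a bijection from the polynomial functions of degree at most $r$ onto all functions on the ball. Indeed, once the centre is moved to $0$, the evaluation matrix of the multilinear monomials is unitriangular.

For an integer $r\ge0$, consider the space of functions $fg$ with $\deg g\le r$. Its restriction to $W\cap\{|x|\ge N-r\}$ is surjective, since $g$ is arbitrary on that ball and $f$ does not vanish on $W$. Its restriction to $W\cap\{|x|\le r+d\}$ is injective, since $fg$ has degree at most $r+d$ and vanishes outside $W$. Comparing dimensions gives
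$$\Pr(N-|X|\le r\mid W)\le\Pr(|X|-d\le r\mid W).$$
This also holds for $r<0$. Hence $\mathbb E[N-|X|\mid W]\ge\mathbb E[|X|-d\mid W]$, which is the claim. □

*Proof of Lemma 2.* Extend the field to an infinite one. There are finitely many outcomes, so some linear combination $f$ of $f_1,\dots,f_l$ takes distinct values $c_y$ on distinct outcomes $y$. Take the product of the $j$ relevant factors $f-c_y$. □

*Proof of Lemma 3.* For (1), fix the agents outside $B$ and apply Lemma 1 to the restricted polynomial.

For (2) and (3), split $B$ into $B'$ and $B''$ by independent fair coins. Put $U=M_{B'}$, $U'=M_{B''}$ and $D=U-U'$. All expectations and norms below are conditional on $W$ and include the coins. Given $X$, the variable $D$ is a sum of independent fair signs with weights $p_B$. Thus $\|D\|_2=\|p_B\|_2$ and $\|D\|_4\le3^{1/4}\|p_B\|_2$. Note also that $U$ and $U'$ equal $(M_B\pm D)/2$.

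Let $x=\|M_B\|_2$ and $y=\|D\|_2$. Applying (1) to $B''$ gives
$$x^2-y^2=4\,\mathbb E[UU']\le4\delta\,\mathbb E|U|\le2\delta(x+y),$$
which proves (2).

Now let $x=\|M_B\|_4$ and $y=\|D\|_4$. Applying (1) to each part gives
$$x^4-y^4=8\,\mathbb E[U^3U'+UU'^3]\le2\delta(x+y)^3.$$
If $x\ge y$, the left side is at least $(x-y)(x+y)^3/2$. This proves (3). □

*Proof of Theorem 1.* Rescale so that $s=1$, and write $kb=2^{-L}$. Let $y_1$ be a likeliest outcome and $w=1-q(y_1)$. We may assume that $L>6$ and $w>0$.

By Lemmas 1 and 2, and since $\mathbb EM=0$,
$$|\mathbb E[M\mathbf 1_{\phi=y_1}]|=|\mathbb E[M\mathbf 1_{\phi\ne y_1}]|\le kbw.\tag{2}$$
For $y\ne y_1$, the same lemmas give $|\mathbb E[M\mathbf 1_{\phi\notin\{y_1,y\}}]|\le2kbw$. Subtracting, we get $|\mathbb E[M\mathbf 1_{\phi=y}]|\le3kbw$ for every outcome $y$.

Fix $z\in[1,L-5]$ and let $\varepsilon=2^{z-L}\le1/32$. Call $y$ *heavy* if $q(y)\ge w2^{-z}$. There are at most $2^z+1\le2^{z+1}$ heavy outcomes. Their contribution to
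$$V(\phi)=\sum_y\frac{(\mathbb E[M\mathbf 1_{\phi=y}])^2}{q(y)}$$
is at most $2^{z+1}(3kbw)^22^z/w=18\varepsilon^2w$.

The other outcomes form a support of degree at most $2^{z+1}k$, with probability $w_z$, say. By Jensen's inequality and Lemma 3(2), they contribute at most $w_z(1+4\varepsilon)^2$. Moreover $w_z\le2w$, because either $y_1$ is heavy or $w>1/2$. Therefore
$$V(\phi)\le w_z+(16\varepsilon+50\varepsilon^2)w\le w_z+18w\,2^{z-L}.$$

Finally, $H(\phi)=\int_0^\infty\Pr\big(q(\phi(X))<2^{-z}\big)\,dz$. For $z<1$ the integrand is at least $w$, since every outcome other than $y_1$ has probability at most $1/2$. On $[1,L-5]$ it is at least $w_z$. Hence
$$H(\phi)\ge w+(L-6)V(\phi)-\frac{18w}{32\ln2}\ge(L-6)V(\phi).\qquad\square$$

*Proof of Theorem 2.* Let $W_r=\{R\ge r\}$ and $w_r=\Pr(W_r)$. Fewer than $2^r$ outcomes have level below $r$, so $W_r$ is a support of degree $k2^r$. Let $B_0$ consist of the agents $i\le m_0$, and $B_r$ of those with $m_{r-1}<i\le m_r$. Put $e_r=\|p_{B_r}\|_2^2$ and
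$$Z=\mathbb E\,v_{m_R}=\sum_{r\ge0}w_re_r.$$
Since the weights decrease,
$$p_i\le\sqrt{v_{m_r}/m_r}\quad\text{for }i>m_r.\tag{3}$$
We treat $M_{m_R}$ and $M-M_{m_R}$ separately.

For $r\ge1$, let $\theta_r=k2^r\|p_{B_r}\|_\infty\sqrt{w_r}$. From (3) and $w_rv_{m_{r-1}}\le Z$, we get $\theta_r\le2\sqrt Z/(\lambda r^2)$.

Let $A_r=\sum_{j\le r}M_{B_j}\mathbf 1_{W_j}$ and $a_r=\|A_r\|_2$, so that $a_0^2=e_0$. On $W_r$, the variable $A_{r-1}$ equals $M_{m_{r-1}}$, which involves no agent of $B_r$. Lemma 3(1) and Cauchy–Schwarz give
$$\mathbb E[A_{r-1}M_{B_r}\mathbf 1_{W_r}]\le\theta_ra_{r-1}.$$
Together with Lemma 3(2), this yields
$$a_r^2\le(a_{r-1}+\theta_r)^2+(\sqrt{w_re_r}+2\theta_r)^2.$$
By the triangle inequality in the plane, $a_r\le(a_{r-1}^2+w_re_r)^{1/2}+3\theta_r$. Since $A_r=M_{m_R}$ for large $r$, induction gives
$$\|M_{m_R}\|_2\le\sqrt Z+3\sum_{r\ge1}\theta_r\le(1+10/\lambda)\sqrt Z.$$

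Now let $y$ be an outcome of level $r$, so that $q(y)>2^{-r-1}$. Lemma 1, applied to $\{\phi\ne y\}$, gives $\sum_i|\mathbb E[\sigma_i\mathbf 1_{\phi=y}]|\le k$. By (3),
$$|\mathbb E[M-M_{m_r}\mid\phi=y]|\le k2^{r+1}\sqrt{v_{m_r}/m_r}\le2\sqrt{v_{m_r}}/\lambda.$$
Thus $\|\mathbb E[M-M_{m_R}\mid\phi]\|_2\le2\sqrt Z/\lambda$. Adding the two bounds gives $\|\hat M_\phi\|_2\le(1+12/\lambda)\sqrt Z$. □

*Proof of Theorem 3.* We round the sums of large groups of agents before adding them. A group sum almost always lies in a window of width $k$, where rounding can be interpolated with degree $k$. Interpolation on such a window is the device used for the majority in [1].

Put
$$k'=\min(k,\sqrt n),\quad\ell=\frac{4\log2n}{\gamma},\quad s=\max\Big(1,\Big\lfloor\frac{k'}{4\ell}\Big\rfloor\Big),\quad g=\Big\lceil\frac{n}{\gamma^2s^2}\Big\rceil.$$
Then $k'/(8\ell)\le s\le\sqrt n$ and $g\le2n/(\gamma s)^2$.

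*The ideal measurement.* For each $a\le g$, draw $s^2$ agents from $\pi$ and a number $\theta_a$ uniformly from $[0,1)$. All draws are independent of each other and of $X$. Let $Z_a$ be the sum of the drawn spins, with repetitions, and let
$$Y=\sum_{a\le g}\lfloor Z_a/s+\theta_a\rfloor.$$
Given $X$, the summands are independent, with mean $sU$ and variance at most $5/4$. Hence $\mathbb E(Y/(gs)-U)^2\le2\gamma^2/n$.

*The polynomial.* If $s=1$, each summand depends on one agent. We then take $\phi=Y$ and let $\mathcal F$ be the empty event.

Otherwise, let $Q_a$ be a polynomial of degree at most $k$ that equals $\lfloor z/s+\theta_a\rfloor$ at all integers $|z|\le k/2$. Then $\phi=\sum_aQ_a(Z_a)$ has order $k$. It equals $Y$ outside the event $\mathcal F$ that some $|Z_a|$ exceeds $k/2$.

Since $2\ell s\le k/2$, the event $\mathcal F$ requires $s|U|>\ell$, or $|Z_a-s^2U|>\ell s$ for some $a$. The inequalities of Chebyshev and Hoeffding give
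$$\Pr(\mathcal F)\le\frac{s^2}{n\ell^2}+2ge^{-\ell^2/2}\le\frac{2s^2}{n\ell^2}.$$
The last step uses $2gn\ell^2\le2^{\ell/4}\ell^4\le e^{\ell^2/2}$, which holds because $\ell\ge8$.

By Markov's inequality, we can now fix the draws so that, with only $X$ random,
$$\mathbb E\Big(\frac Y{gs}-U\Big)^2\le\frac{6\gamma^2}n,\qquad\Pr(\mathcal F)\le\frac{6s^2}{n\ell^2}.$$
In particular $\Pr(\mathcal F)\le\gamma^4$, since either $\mathcal F$ is empty or $s^2\le n/(16\ell^2)$.

*Complexity.* We have $\|Y\|_2\le3gs/\sqrt n\le48\ell\sqrt n/(\gamma^2k')$. The list $(Z_a)$ takes at most $(2n)^g$ values, so
$$H(\phi)\le H(Y)+1+\Pr(\mathcal F)\,g\log2n\le H(Y)+2.$$
Inequality (1) gives the stated bound.

*Accuracy.* Let $c$ denote truncation to $[-T,T]$, where $T=1/(\gamma\sqrt n)$. Then
$$\mathbb E(U-c(U))^2\le\frac{\mathbb EU^4}{T^2}\le\frac{15\gamma^2}n,\qquad\mathbb E\Big(c(U)-c\Big(\frac\phi{gs}\Big)\Big)^2\le\frac{6\gamma^2}n+4T^2\gamma^4=\frac{10\gamma^2}n.$$
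So a function of $\phi$ lies within $8\gamma/\sqrt n$ of $U$ in $L^2$, and $\mathbb E[U\mid\phi]$ is at least as close. □

## 4 Application to the Voter Model

We now translate these results into the IB-measures, first at the initial time and then at later times. We end by showing that the single field in Definition 1 is necessary.

### 4.1 Predicting from the Initial State

**Theorem 4.** *Let $t=0$, with any graph and any horizon.*

*(1) Every measurement of order $k$ satisfies*
$$H(\phi)\ \ge\ \rho(\phi)\Big(\log\frac{\|p\|_2}{k\|p\|_\infty}-7\Big).$$

*(2) For $0<\varepsilon\le1/2$, some real measurement of order $k$ has $\rho(\phi)\ge1-\varepsilon$ and*
$$H(\phi)\ \le\ \log^+\frac1{k\|p\|_2}+C\log\frac{\log2N}{\varepsilon}.$$

*Proof.* (1) Let $b=\|p\|_\infty$ and $L=\log(\sqrt v/(kb))$. We may assume $L>7$. Define $y_1$ and $w$ as in the proof of Theorem 1, which also shows that $w\le H(\phi)$.

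We claim that $\mathbb E\hat M_\phi^4\le6v^2w$. If $w>1/2$, this follows from $\mathbb EM^4\le3v^2$. Otherwise, by (2), the outcome $y_1$ contributes at most $(2kbw)^4\le v^2w$. By Lemma 3(3), the others contribute at most $w(3^{1/4}\sqrt v+4kb)^4\le4v^2w$. This proves the claim.

Observation 1 now gives $\rho(\phi)\le V(\phi)/v+3vH(\phi)$. Since $v\le b$, we have $v\le4^{-L}$. Theorem 1 then yields
$$(L-6)\rho(\phi)\le(1+3L4^{-L})H(\phi).$$
The result follows because $3L^24^{-L}\le1$.

(2) Apply Theorem 3 with $\pi=p$, $n=1/v\le N$, and $\gamma$ a small constant times $\varepsilon^2$. Then use Observation 1(2) with $\phi'(X)=X$. □

The two bounds match up to the error terms whenever $\|p\|_\infty=O(\|p\|_2^2)$. This covers two topologies of [6]. Let $\beta_k$ be the minimum of $H(\phi)/I(\phi)$ over measurements of order $k$ with $I(\phi)>0$. It is the border of the optimality region of the empty measurement.

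**Observation 2.** *On the complete graph with $N\ge4$, $t=0$, $\tau=\infty$ and $k\le\sqrt N$,*
$$\ln(N/k^2)-C\ \le\ \beta_k/N\ \le\ \ln(N/k^2)+C\log\log N.$$
*No measurement of order $k$ improves the ratio $H/\rho$ of the macroscopic count by more than $\log k+9$.*

*Proof.* Here $p_i=1/N$, and Observation 1 gives $I^*=\kappa(1+O(1/N))/N$. Apply Theorem 4 with $\varepsilon=1/\log N$. The macroscopic count has $\rho=1$ and, by (1), complexity at most $\frac12\log N+2$. □

**Observation 3.** *On the ring with $N\ge3$, $t=0$ and $N\le\tau\le N^3$, both $\|p\|_2/\|p\|_\infty$ and $1/\|p\|_2$ are $\Theta((\tau/N)^{1/4})$.*

*Proof.* The backward walk has eigenvalues $\mu_j=1-(1-\cos(2\pi j/N))/N$, which equal $e^{-\Theta(j^2/N^3)}$ for $-N/2<j\le N/2$. By Fourier inversion, $\|p\|_\infty=\frac1N\sum_j\mu_j^\tau$ and $\|p\|_2^2=\frac1N\sum_j\mu_j^{2\tau}$. Both are $\Theta(\sqrt{N/\tau})$. □

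### 4.2 Predicting the Consensus at Later Times in the Complete Graph

For $t>0$ the agents are correlated. The same law holds with $N$ replaced by an effective population size.

**Theorem 5.** *Consider the complete graph with $\tau=\infty$, at a time $t$ such that $n=N^2/(N+2t)\ge4$. Every measurement of order $k$ satisfies*
$$H(\phi)\ge\rho(\phi)\log(\sqrt n/k)-C\log\log n.$$
*Some real measurement of order $k$ has $\rho(\phi)\ge1-1/\log n$ and $H(\phi)\le\log^+(\sqrt n/k)+C\log\log n$.*

*Proof.* Let $\Gamma$ be the sequence of edges drawn before time $t$, which is independent of $X^0$. Let $N_j$ be the size of the family of agents whose state descends from agent $j$ at time $0$. Then $M=\sum_j(N_j/N)\sigma_j^0$, where $\sigma^0_j$ are the initial spins. Write $S_2=\sum_jN_j^2$, $S_3=\sum_jN_j^3$ and $u=N+2t$.

*Family sizes.* At a given step, let $a$ and $a'$ be the family sizes of the copied and the copying agent. Given the past, they are exchangeable, with mean $S_2/N$ and second moment $S_3/N$. If the families differ, the increments are
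$$\Delta S_2=2(a-a')+2,\qquad\Delta S_3=3(a^2-a'^2)+3(a+a').$$
Otherwise $a=a'$ and nothing changes. This second case has conditional probability at most $S_2/N^2$.

The sum $D$ of the terms $2(a-a')$ is a martingale, and $S_2\le u+D$. Up to time $t$ we obtain, successively,
$$\mathbb ES_2\le u,\qquad\mathbb ES_3\le N+\frac{6tu}N\le\frac{4u^2}N,\qquad\mathbb ED^2\le\frac{32tu^2}{N^2}\le\frac{16u^2}n.$$
At time $t$ we also have $\mathbb ES_2\ge u-2t/n$. Since $v=\mathbb ES_2/N^2$ and $\mathbb EM^4\le3\,\mathbb ES_2^2/N^4$,
$$\frac{1-1/n}{n}\le v\le\frac1n,\qquad\mathbb EM^4\le\frac{15}{n^2}.\tag{4}$$
The upper bound follows from (4), Theorem 3 and Observation 1(2), with $\gamma$ a small constant times $1/\log^2n$.

*Lower bound.* Let $\varepsilon=1/\log n$, $b=1/(\varepsilon^2n)$ and $s^2=(1+\varepsilon)/n$. Obtain $M'$ from $M$ by deleting the terms with $N_j/N>b$, and by deleting all terms if $D>\varepsilon u$. On that last event, $S_2\le2D^2/(\varepsilon^2u)$. Therefore
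$$\mathbb E(M-M')^2\le\frac{\mathbb ES_3}{bN^3}+\frac{2\,\mathbb ED^2}{\varepsilon^2uN^2}\le\frac{4\varepsilon^2}n+\frac{32}{\varepsilon^2n^2}=O(\varepsilon^2/n).$$
By (4) and Observation 1, $\rho(\phi)\le nV(\phi)+O(1/n)$. It follows that
$$\|\mathbb E[M'\mid\phi]\|_2^2/s^2\ge\rho(\phi)-O(\varepsilon).$$

Given $\Gamma$, the measurement $\phi(X^t)$ has order $k$ in the uniform state $X^0$. The weights of $M'$ have Euclidean norm at most $s$ and maximum at most $b$. Put
$$L'=\log\frac s{kb}-6=\log\frac{\sqrt n}k-O(\log\log n).$$
If $L'\le0$, the claim is trivial. Otherwise Theorem 1 and Jensen's inequality give
$$H(\phi)\ge H(\phi\mid\Gamma)\ge L'\,\|\mathbb E[M'\mid\phi,\Gamma]\|_2^2/s^2\ge L'(\rho(\phi)-O(\varepsilon)).$$
Since $\varepsilon L'\le1$ and $\rho(\phi)\le1$, this is the claim. □

### 4.3 The Case of Mixed Moduli

Combining several primes can lower the degree of a representation [2]. Here it removes the logarithmic cost altogether.

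**Theorem 6.** *Consider the complete graph with $t=0$ and $\tau=\infty$. Fix an integer $r\ge3$ and $0<\varepsilon\le1/2$. For large $N$, there are $r$ measurements of order at most $N^{1/r}$, over distinct prime fields, whose combination has $\rho\ge1-\varepsilon$ and complexity at most $Cr\log(r/\varepsilon)$.*

Over one field, Theorem 4 requires $\Omega(\log N)$ bits for the same task.

*Proof.* Fix $0<\gamma\le1/4$, and let $S=\sum_i\sigma_i=NM$. For large $N$, choose distinct primes $\nu_1,\dots,\nu_r$ in $[N^{1/r}/2,N^{1/r}]$. Their product is at least $2^{-r}N$. So some fraction $\alpha$ with this denominator lies in $[\gamma/(2\sqrt N),\gamma/\sqrt N]$. Write $\alpha=\sum_jc_j/\nu_j$ with integers $c_j$.

Let $K=\lceil r/\gamma^2\rceil$ and $\phi_j=\lfloor K\{c_jS/\nu_j\}\rfloor$, where braces denote the fractional part. For large $N$ we have $K\le\nu_j$, so $\phi_j$ can be read in $\mathbb F_{\nu_j}$. It is a function of $S$ modulo $\nu_j$, hence a polynomial of degree below $\nu_j$ over that field. The combination has complexity at most $r\log K$.

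Modulo $1$, the number $\sum_j\phi_j/K$ lies within $\gamma^2$ of $\alpha S$. Let $T$ be its representative in $[-1/2,1/2)$. If $|\alpha S|\le1/4$, then $|T-\alpha S|\le\gamma^2$. Otherwise $|T-\alpha S|\le12(\alpha S)^2$. Since $\mathbb E(\alpha S)^4\le3\gamma^4$, we get $\|T/(\alpha N)-M\|_2\le C\gamma/\sqrt N$. Apply Observation 1(2) with $\gamma$ a small constant times $\varepsilon^2$. □

## 5 Multilevel Prediction on Arbitrary Graphs

When an agent, its community and the whole population all matter, the influences have very different sizes and the bounds of Theorem 4 separate. Theorem 2 closes this gap.

Number the agents by decreasing influence. Let $I_m=I(X_1,\dots,X_m;\psi)$, with $I_0=0$ and $I_m=I^*$ for $m\ge N$.

**Theorem 7.** *Let $t=0$, with any graph and any horizon. For $k\ge1$, $\beta\ge0$ and $0<\varepsilon\le1/2$,*
$$\Big|\min_{\phi\text{ of order }k}IB_\beta(\phi)-\min_{0\le m\le N}\Big(\log^+\frac{\sqrt m}k-\beta I_m\Big)\Big|\ \le\ C\log\frac{\log2N}\varepsilon+\varepsilon\beta I^*.$$
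*The same holds when $\phi$ is required to be real.*

*Proof.* It suffices to obtain the last term up to a constant factor, and then to rescale $\varepsilon$. Write $c(m)=\log^+(\sqrt{\min(m,N)}/k)$.

*Upper bound.* The empty measurement handles $m=0$. For $m\ge1$, let $P=\sum_{i\le m}p_i$. Apply Theorem 3 to $U=M_m/P$, with $n=P^2/v_m\in[1,m]$ and $\gamma=\varepsilon^2$. The resulting $\phi$ involves only the first $m$ agents. So $\hat M_\phi=\mathbb E[M_m\mid\phi]$, which lies within $8\gamma\sqrt v$ of $M_m$ in $L^2$. Observation 1(2) gives $I(\phi)\ge I_m-C\varepsilon I^*$, while $H(\phi)\le c(m)+C\log(\log(2N)/\varepsilon)$.

*Lower bound.* Let $\phi$ have order $k$, and take $\lambda=\lceil\varepsilon^{-3}\rceil$ in Theorem 2. We claim that
$$I(\phi)\le\mathbb E\,I_{m_R}+C\varepsilon I^*.\tag{5}$$
If $v\le\varepsilon$, Observation 1 and Theorem 2 give
$$I(\phi)\le\kappa V(\phi)+\tfrac32\kappa v^2\le\kappa\,\mathbb E\,v_{m_R}+C\varepsilon v,$$
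and (5) follows from $\kappa v_m\le I_m$. If $v>\varepsilon$, then
$$\|M-M_{m_0}\|_2^2\le p_{m_0+1}\le1/m_0\le\varepsilon^5v.$$
Observation 1(2) gives $I^*\le I_{m_0}+C\varepsilon I^*$, and (5) follows from $I(\phi)\le I^*$ and $I_{m_0}\le I_{m_R}$.

Next, for every $r\ge0$,
$$c(m_r)\le r+\log\lambda+2\log\log2N.$$
For $r\le\log N$ this follows from the definition of $m_r$, and for larger $r$ from $c\le\log N$. Since $H(\phi)\ge\mathbb ER$, we conclude that
$$IB_\beta(\phi)\ge\mathbb E\big[c(m_R)-\beta I_{m_R}\big]-\log\lambda-2\log\log2N-C\varepsilon\beta I^*.$$
The expectation is at least the minimum over $m$. □

The cost term ranges up to $\frac12\log N$. Throughout the range $\beta I^*\le\log^2N$, the choice $\varepsilon=1/\log^2N$ makes the error $O(\log\log N)$. To this accuracy, the optimisation over all polynomial measurements reduces to choosing how many of the most influential agents to aggregate. Raising the order to $k$ makes the first $k^2$ agents free and discounts every larger level by the same $\log k$ bits.

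## 6 Conclusion and Perspectives

### 6.1 Summary

For single-agent targets, a uniform initial state and measurements over one field, we have shown the following.

1. When predicting the consensus on the complete graph at $t=0$, the macroscopic count of [6] has asymptotically the best ratio of complexity to predictive capacity among all measurements of order $N^{o(1)}$. Order $N^a$, with fixed $0<a<1/2$, multiplies the best ratio by $1-2a+o(1)$.
2. At later times on the complete graph, the same trade-off holds up to a doubly logarithmic error, with effective size $N^2/(N+2t)$.
3. At $t=0$ on any graph, the ranked influences determine the optimal IB value, up to the error in Theorem 7.

### 6.2 Theoretical Perspectives

Several questions remain open. We do not know the true size of the doubly logarithmic term. Theorem 7 does not resolve the cost of very high precision, which matters for large $\beta I^*$. Arbitrary graphs are treated only at $t=0$, and many-valued targets are not treated. Finally, Theorem 6 uses an order that grows as a power of $N$. It would be interesting to know how slowly the order can grow before mixed moduli lose their advantage.
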